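# Competing With the Best Synchronization Schedule in Latency-Constrained Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Under a deadline, federated learning (FL) must divide its time between local training and synchronization. Controllers usually choose the synchronization intervals by minimizing an upper bound, which does not show how they compare with the best schedule for the data at hand. This paper makes that comparison for local gradient descent on smooth convex losses. The benchmark is the shortest schedule that brings every initial model within distance $R$ of the solution set to within $\varepsilon R$. Let a local step take time $L$ and a synchronization take time $Y\ge L$. If the local losses share a minimizer and the mixing matrix is positive semidefinite, the fixed interval $\lceil Y/L\rceil$ reaches $2\varepsilon R$ within $O(\log(1/\varepsilon))$ times the sum of the benchmark and one network mixing time. For general convex quadratics with exact averaging and constant $\varepsilon$, synchronizing after every step loses a factor $O(Y/L)$, and improving this order is NP-hard for binary-encoded data. For general convex losses in dimension $\mathrm{poly}(1/\varepsilon)$, a schedule with $\mathrm{polylog}(1/\varepsilon)$ steps may exist while every randomized first-order algorithm needs $\Omega(\varepsilon^{-1/2})$ queries to reach excess loss $\varepsilon$. This last bound is tight.

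**INDEX TERMS** Federated learning, synchronization interval, latency constraint, instance optimality, lower bounds.

## I. INTRODUCTION

In geo-decentralized FL, edge servers alternate between training on their own data and averaging with their neighbors. When training must finish within a time window, the two operations compete for the same budget.

Chen et al. [1] formulate the choice of interval as the minimization of the loss at the deadline. Following Wang et al. [2], they replace this loss by a convergence bound, and they recompute the interval after each synchronization. They then compare the resulting schedule experimentally with the best fixed interval in hindsight.

That comparison raises a question that a convergence bound cannot answer. *Can a controller be nearly as fast, on every instance, as the best schedule for that instance?* Minimax lower bounds do not answer it either, since they concern only the hardest member of a class.

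We answer the question for three classes of smooth convex problems. Schedules may have time-varying intervals. They are judged by the distance to the solution set, in the worst case over initial models in a bounded region. The contributions are as follows.

- **Common minimizer.** On every connected network with a positive semidefinite mixing matrix, the interval $\lceil Y/L\rceil$ competes with every schedule. It loses a factor two in accuracy, one mixing time, and a factor $O(\log(1/\varepsilon))$ in time. It uses no information about the data or topology (Theorem 1).
- **Quadratic losses.** With exact averaging and constant accuracy, the best competitive ratio attainable in polynomial time is $\Theta(Y/L)$, unless $\mathrm P=\mathrm{NP}$. It is attained by synchronizing after every step. The hard instances have two servers and exponentially large heterogeneity (Theorem 2).
- **General convex losses.** In high dimension, knowing that a polylogarithmic-length schedule exists improves the worst-case query complexity by at most a constant factor. This holds for two servers with bounded gradient divergence, and for all first-order algorithms, including accelerated and drift-corrected ones (Theorem 3).

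Section II reviews earlier work, and Section III defines the problem. Sections IV and V present the positive and negative results. Section VI discusses their scope, and Section VII concludes. All proofs are in the Appendix.

## II. RELATED WORK

### A. TRADITIONAL FEDERATED LEARNING

Interval control through convergence bounds was developed in [2], [3]. Recent alternatives use optimal stopping [4] or learned policies [5]. Worst-case rates of local SGD are studied in [6], [7], and minimax rates under interpolation in [8]. For quadratic losses and a fixed interval, the limit of local training is described in [9].

### B. GEO-DECENTRALIZED FEDERATED LEARNING

Koloskova et al. [10] bound the error of local updates over changing topologies. The controllers in [1], [11] optimize topology-dependent bounds. Tyurin and Richtárik [12] study optimal wall-clock complexity over function classes. Table 1 compares the benchmarks.

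**TABLE 1. Benchmarks used to assess synchronization.**

| Work | Benchmark | Evidence |
|---|---|---|
| [1]–[3], [11] | Minimum of an upper bound; baseline methods | Analysis of the bound; experiments |
| [6]–[8], [10], [12] | Worst instance in a class | Upper and lower bounds |
| This paper | Best schedule for each instance | Upper and lower bounds |

### C. SOURCES OF THE TECHNIQUES

The energy in Section IV is the familiar penalized objective of decentralized gradient descent [13]. Our use of it is a nonlinear analogue of the quantum union bound [14] and the converse detectability lemma [15].

Optimizing products of unrestricted matrices is known to be hard [16], [17]. Theorem 2 requires a different construction, since the only operations available are a convex gradient step and an average.

Theorem 3 uses the classical hard function of Nemirovski and Yudin [18], with smoothing [19] and random rotation [20]. Its new ingredient is a convex mechanism through which the synchronization times bypass that function.

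## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. LEARNING MODEL

Server $i\in\{1,\dots,N\}$ holds a loss $F_i$ and a model $w_i$. The global loss is $F=\frac1N\sum_iF_i$, with minimum $F^*$ and nonempty solution set $W^*$. Write
$$X=(w_1,\dots,w_N),\qquad \|X\|^2=\frac1N\sum_i\|w_i\|^2,\qquad \bar w=\frac1N\sum_iw_i .$$
Inner products of states use the same normalization. There are two operations.

1. A *local step* sets $w_i\leftarrow w_i-\gamma\nabla F_i(w_i)$ at every server.
2. A *synchronization* sets $X\leftarrow AX$ for a mixing matrix $A$.

The case $A=\mathbf1\mathbf1^\top/N$ is *exact averaging*, which also describes a parameter server.

### B. TIME WINDOW

A *schedule* is a finite sequence of these operations. As in [1], each local step takes time $L$ and each synchronization takes time $Y$. We assume $Y\ge L>0$. An *interval* is a block of local steps followed by a synchronization.

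### C. PROBLEM FORMULATION

Fix $R>0$. A start is *admissible* if all servers hold the same model $w(0)$ and $\operatorname{dist}(w(0),W^*)\le R$.

Let $Z^*(\varepsilon)$ be the least duration of a schedule that, from every admissible start, ends with
$$\operatorname{dist}(\bar w,W^*)\le\varepsilon R. \tag{1}$$
This schedule may be chosen with full knowledge of the instance. A *controller* chooses the operations during a run. Its competitive ratio compares its training time with $Z^*$.

## IV. CONVERGENCE ANALYSIS AGAINST THE BEST SCHEDULE

### A. ASSUMPTIONS AND METRICS

The following assumptions hold throughout.

*Assumption 1:* Each $F_i$ is convex with $\beta$-Lipschitz gradient, and $0<\gamma\le1/\beta$.

*Assumption 2:* The matrix $A$ is symmetric, doubly stochastic and positive semidefinite, with second largest eigenvalue $\alpha<1$.

Positive semidefiniteness holds for any lazy mixing matrix $(I+A_0)/2$. We call $Y/(1-\alpha)$ the mixing time.

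Fix $w^*\in W^*$. Define the gradient divergence at the optimum and the *centered losses* by
$$\varphi_*^2=\frac1N\sum_i\|\nabla F_i(w^*)\|^2,\qquad \tilde F_i(w)=F_i(w)-F_i(w^*)-\langle\nabla F_i(w^*),w-w^*\rangle .$$
The centered losses are nonnegative and average to $F-F^*$, so all of them vanish on $W^*$. The original losses share a minimizer exactly when $\varphi_*=0$.

For a state $U=(u_1,\dots,u_N)$, let $d(U)$ be its distance to $\{(w,\dots,w):w\in W^*\}$. Define
$$\mathbf F(U)=\frac1N\sum_i\tilde F_i(u_i),\qquad \mathbf Q(U)=\langle U,(I-A)U\rangle,\qquad \mathcal E(U)=\frac{2\gamma}{L}\mathbf F(U)+\frac1Y\mathbf Q(U).$$

A *generalized schedule* has more freedom at the same time costs. In each local step, each server may use its own step size in $[0,\gamma]$. Each synchronization may use any symmetric $A'$ with $A\preceq A'\preceq I$. This covers server-specific numbers of steps and the deactivation of links.

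### B. CONVERGENCE ANALYSIS

The analysis has two steps. First, no schedule can move far from a state of low energy $\mathcal E$. Hence, if any schedule succeeds, all low-energy states must already be accurate. Second, a periodic schedule finds low-energy states quickly.

**Lemma 1.** Let $\varphi_*=0$. If a generalized schedule of duration at most $Z$ takes $X$ to $X'$, then for every state $U$,
$$\|X'-U\|^2\le\|X-U\|^2+Z\mathcal E(U).$$

**Lemma 2.** Let $\varphi_*=0$. Suppose that from each admissible start, some generalized schedule of duration at most $Z$ achieves $\operatorname{dist}(\bar w,W^*)\le r$. Put $Z'=Z+Y/(1-\alpha)$. Then every state with $d(U)\le R$ satisfies
$$d(U)\le r+2\sqrt{Z'\mathcal E(U)}. \tag{2}$$

The *balanced rule* repeats the interval $\tau=\lceil Y/L\rceil$.

**Theorem 1.** Suppose that from each admissible start, some generalized schedule of duration at most $Z$ achieves (1). That schedule may depend on the start. Put $Z'=Z+Y/(1-\alpha)$. From every admissible start, the state $X_k$ after $k$ intervals of the balanced rule satisfies
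$$d(X_k)\le\max\left\{2\varepsilon R+\frac{2\gamma\varphi_*Z}{L},\ Re^{-kY/(34Z')}\right\}+\gamma\varphi_*k\tau. \tag{3}$$
In particular, if $\varphi_*=0$ and $\varepsilon\le1/2$, the rule reaches and keeps $d\le2\varepsilon R$ by time
$$102\left(Z^*(\varepsilon)+\frac{Y}{1-\alpha}\right)\ln\frac1\varepsilon .$$

*Proof:* See Appendix A. ∎

### C. CONSEQUENCES OF THE BOUND

For least squares with a common minimizer, one eigenvalue describes the joint effect of data, topology and resources.

**Corollary 1.** Let the $F_i$ be quadratic with Hessians $H_i$, not all zero, and let $\varphi_*=0$. Let $\lambda_*$ be the smallest nonzero eigenvalue of
$$\frac\gamma L\operatorname{diag}(H_1,\dots,H_N)+\frac1Y(I-A)\otimes I .$$
Then
$$\frac1{16\lambda_*}-\frac{Y}{1-\alpha}\le Z^*(1/2)\le\frac9{\lambda_*}+3Y .$$

The comparison also extends to stochastic gradients. The *randomized balanced rule* chooses each operation independently, synchronizing with probability $L/(L+Y)$.

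**Corollary 2.** Let each $F_i$ be a mean of convex $\beta$-smooth sample losses, all minimized on $W^*$. Let local steps use fresh independent samples. Suppose some controller of duration at most $Z$ achieves $\mathbb E\operatorname{dist}(\bar w,W^*)\le\varepsilon R$ from every admissible start. After $k$ operations, whose expected duration is $t=2kLY/(L+Y)$, the randomized balanced rule satisfies
$$\mathbb E\,d(X)^2\le2\varepsilon^2R^2+R^2e^{-t/(16Z')}$$
from every admissible start.

*Proof of both corollaries:* See Appendix B. ∎

## V. LIMITS OF ADAPTIVE SYNCHRONIZATION INTERVAL OPTIMIZATION

When $\varphi_*$ is large, (3) is uninformative. This is the regime that adaptive controllers are designed for.

### A. QUADRATIC LOSSES

**Theorem 2.** Consider convex quadratic losses with exact averaging.

(a) For $\varepsilon\le1/2$, synchronizing after every step achieves (1) within time
$$6(1+Y/L)\ln(1/\varepsilon)\,Z^*(\varepsilon).$$

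(b) Fix an integer $r\ge36$. Let $L=1$, $Y=r$, $N=2$ and $\beta=\gamma=R=1$. The input consists of strongly convex quadratic losses with rational coefficients in binary, an admissible start $w(0)$, and a deadline $Z$ in unary. It is NP-hard to distinguish the following cases.

- $Z^*(1/8)\le Z$.
- Every schedule of duration at most $rZ/35$, started at $w(0)$, ends with $\operatorname{dist}(\bar w,W^*)>1/2$.

The same hardness holds for the excess loss from $w(0)$, with a factor $30$ between the thresholds of the two cases.

*Proof:* See Appendix C. ∎

Suppose a deterministic polynomial-time controller always reached distance $R/2$ within time $(Y/(35L))Z^*(1/8)$. Simulating it would distinguish the two cases. Thus no such controller exists unless $\mathrm P=\mathrm{NP}$, even if it is given the losses explicitly.

The proof records the synchronization decisions as bits. It shows that the bias of two-server least squares can evaluate a prescribed polynomial of those bits.

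### B. GENERAL CONVEX LOSSES

A *first-order algorithm* queries values and gradients of the local losses at arbitrary points and then outputs a model. It may be randomized, and its communication and other computation are free.

**Theorem 3.** For every sufficiently small $\varepsilon$, there is a distribution over two-server convex instances in dimension $\mathrm{poly}(1/\varepsilon)$ with the following properties. Averaging is exact, $\beta=\gamma=R=1$, the origin is admissible, and $\|\nabla F_i-\nabla F\|=1$ everywhere.

(a) Every instance has a schedule with $O(\log^{18}(1/\varepsilon))$ operations that achieves distance and excess loss at most $\varepsilon$ from every admissible start.

(b) With probability at least $1-\varepsilon$, any first-order algorithm making at most $\varepsilon^{-1/2}/30$ queries outputs a model with excess loss greater than $\varepsilon$ and distance greater than $1/2$ from $W^*$.

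(c) On some instance, every fixed interval needs $\Omega(\varepsilon^{-1/2})$ local steps from the origin to reach either excess loss $\varepsilon$ or distance $1/2$.

*Proof:* See Appendix D. ∎

Nesterov's method [21] reaches excess loss $\varepsilon$ with $O(\varepsilon^{-1/2})$ queries on every instance with $\beta=R=1$. The loss bound in (b) is therefore tight.

In the construction, client drift writes the set of interval lengths used into a few coordinates. One secret set leads to a region where the remaining coordinates are well conditioned.

## VI. DISCUSSION

The results separate the value of adaptive intervals from the ability to find them. With a common minimizer, adaptation gains little: topology affects the optimal training time, but it is not needed to choose a competitive interval. Without a common minimizer, a varying schedule can be superpolynomially faster than every fixed interval, yet no efficient first-order controller can always realize the gain.

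The scope has three limits.

1. Theorem 1 concerns distance and requires the competitor to succeed from every admissible start. It does not compare losses from one particular start.
2. The negative results use time-varying schedules as the benchmark. The best fixed interval can be found with at most $Z/L$ trial runs.
3. The hard instances are worst-case constructions. They do not contradict the gains observed on particular datasets in [1].

We have not optimized the constants or the exponent $18$. Whether Theorem 2(b) holds with polynomially bounded heterogeneity remains open.

## VII. CONCLUSION

We compared synchronization controllers with the best schedule for each smooth convex instance. Under a common minimizer and positive semidefinite mixing, equalizing computation and communication time is competitive up to a logarithmic factor, one mixing time and a factor two in accuracy. For quadratics with exact averaging and constant accuracy, the best efficiently attainable ratio is $\Theta(Y/L)$ unless $\mathrm P=\mathrm{NP}$. For general convex losses in high dimension, the existence of a very short schedule does not reduce the order of the worst-case query complexity.

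## APPENDIX

### A. PROOFS OF LEMMAS 1 AND 2 AND THEOREM 1

Let $f$ be convex with $(1/\eta)$-Lipschitz gradient, and let $x^+=x-\eta\nabla f(x)$. Expand $\|x^+-u\|^2$, and use convexity together with $\eta\|\nabla f(x)\|^2\le2(f(x)-f(x^+))$. This gives
$$\|x^+-u\|^2\le\|x-u\|^2+2\eta\big(f(u)-f(x^+)\big). \tag{4}$$

*Proof of Lemma 1.* Apply (4) at each server with $f=\tilde F_i\ge0$. A local step increases $\|X-U\|^2$ by at most $2\gamma\mathbf F(U)$.

A synchronization is a unit gradient step on $\frac12\langle X,(I-A')X\rangle$, which is nonnegative, convex and $1$-smooth. It increases the squared distance by at most $\langle U,(I-A')U\rangle\le\mathbf Q(U)$.

There are at most $Z/L$ local steps and $Z/Y$ synchronizations. ∎

*Proof of Lemma 2.* Let $\bar U$ be the state in which every server holds the average $\bar u$. It is admissible, and
$$\|U-\bar U\|^2\le\frac{\mathbf Q(U)}{1-\alpha}\le\frac{Y\mathcal E(U)}{1-\alpha}.$$
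Run a successful schedule from $\bar U$, ending at $X'$ with average $\bar w$. Lemma 1 gives
$$\|\bar w-\bar u\|^2\le\|X'-U\|^2\le Z'\mathcal E(U).$$
Now use $d(U)\le\|U-\bar U\|+\|\bar u-\bar w\|+r$. ∎

*Proof of Theorem 1.* First let $\varphi_*=0$, and let $r$ be as in Lemma 2. Write $d_k=d(X_k)$, and let $U_k$ be the state just before the synchronization that produces $X_{k+1}$. Neither operation increases the distance to any consensus solution. Hence
$$d_{k+1}\le d(U_k)\le d_k\le R.$$

Let $X^*$ be the consensus solution nearest to $X_k$. Local steps do not increase $\mathbf F$. By (4), each of the $\tau$ steps therefore decreases $\|X-X^*\|^2$ by at least $2\gamma\mathbf F(U_k)$. The synchronization decreases it by $\langle U_k,(I-A^2)U_k\rangle\ge\mathbf Q(U_k)$. Since $\tau\ge Y/L$,
$$d_k^2-d_{k+1}^2\ge Y\mathcal E(U_k). \tag{5}$$

If $d_{k+1}>2r$, then (2) gives $d_{k+1}^2\le16Z'\mathcal E(U_k)$. Therefore
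$$d_{k+1}^2\left(1+\frac{Y}{16Z'}\right)\le d_k^2 .$$
As $Y\le Z'$, we have $\ln(1+Y/(16Z'))\ge Y/(17Z')$. Since $d_k$ is nonincreasing,
$$d_k\le\max\{2r,\ Re^{-kY/(34Z')}\}. \tag{6}$$

For general $\varphi_*$, compare each run with the same schedule applied to the centered losses. Both operations are nonexpansive, and each local step adds at most $\gamma\varphi_*$ to the distance between the runs. The centered instance thus satisfies the hypothesis of Lemma 2 with $r=\varepsilon R+\gamma\varphi_*Z/L$. Apply (6) to it and add $\gamma\varphi_*k\tau$ to obtain (3).

Finally, each interval lasts at most $3Y$. Taking $k=\lceil34(Z'/Y)\ln(1/(2\varepsilon))\rceil$ gives the stated time bound. ∎

### B. PROOFS OF THE COROLLARIES

*Corollary 1.* The energy is the quadratic form of the displayed matrix, centered at a consensus solution. Its zero set is the set of consensus solutions. Hence $\mathcal E(U)\ge\lambda_*d(U)^2$, with equality for some $U$ with $d(U)=R$.

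Applying (2) to this $U$ with $r=R/2$ gives the lower bound. By (5), $(1+Y\lambda_*)d_{k+1}^2\le d_k^2$. Thus $\lceil3/(Y\lambda_*)\rceil$ intervals halve the distance, which gives the upper bound. ∎

*Corollary 2.* Normalize every sample loss to have minimum zero. In the proof of Lemma 1, the increment from a local step is now a nonnegative sampled quantity with mean $2\gamma\mathbf F(U)$. Summing over the first $\lfloor Z/L\rfloor$ samples proves that lemma in expectation. Jensen's inequality then gives (2) with $r=\varepsilon R$. Hence
$$d(U)^2\le2\varepsilon^2R^2+8Z'\mathcal E(U)\qquad\text{whenever }d(U)\le R.$$

Every sample loss satisfies $\langle\nabla f(w),w-w^*\rangle\ge f(w)+\|\nabla f(w)\|^2/(2\beta)$ for all $w^*\in W^*$. A local step therefore never increases $d^2$, and decreases it in expectation by at least $2\gamma\mathbf F(X)$. A synchronization decreases it by at least $\mathbf Q(X)$. With $c=LY/(L+Y)$, we obtain
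$$\mathbb E[d(X^+)^2\mid X]\le d(X)^2-c\,\mathcal E(X)\le d(X)^2-\frac c{8Z'}\big(d(X)^2-2\varepsilon^2R^2\big).$$
Iterate this inequality and use $t=2kc$. ∎

### C. PROOF OF THEOREM 2

*Part (a).* If $\nabla^2F=0$, there is nothing to prove. Otherwise, let $\mu$ be its smallest nonzero eigenvalue, with unit eigenvector $v$.

An optimal schedule maps the start $w^*+e$ to an average $w^*+\Pi e+c$, where $\Pi$ is the linear map of the centered instance. Applying (1) to $e=\pm Rv$ gives $\langle v,\Pi v\rangle\le\varepsilon$. Apply Lemma 1 to the centered instance, with $X=U$ equal to the consensus state at $w^*+Rv$. It yields
$$(1-\varepsilon)^2\le\gamma\mu Z^*(\varepsilon)/L.$$

Synchronizing after every step is centralized gradient descent, which contracts the distance by $1-\gamma\mu$. Since $Z^*\ge L$, it needs at most
$$4(Z^*/L)\ln(1/\varepsilon)+1\le6(Z^*/L)\ln(1/\varepsilon)$$
steps, each of duration $L+Y$.

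*Part (b).* We reduce from 3-SAT with $m$ variables. Put
$$M=2m+2,\qquad T=8Mr,\qquad \lambda=1-1/T,\qquad Z=7T.$$

**Step 1: A polynomial of the schedule.** For a schedule with $n$ local steps, set $b_t=1$ if $1\le t<n$ and no synchronization separates steps $t$ and $t+1$. Set $b_t=0$ otherwise. Repeated synchronizations have no further effect, and a final one does not change $\bar w$.

Let $V$ be the multilinear cubic polynomial that counts violated clauses. Define
$$P_t=b_{t-M}\,b_{t-M+1}\,(1-b_{t-M+2})\,V(b_{t-2m+1},b_{t-2m+3},\dots,b_{t-1})\ \ge0 .$$
Thus $P_t$ tests the assignment encoded just after an interval of length at least three. Expand it as
$$P_t=\sum_{S\in\mathcal S}c_S\prod_{s\in S}b_{t-s}.$$
There are polynomially many sets $S\subseteq\{1,\dots,M\}$, and each contains $M$. Add the set $\{M\}$ to $\mathcal S$ with coefficient zero.

**Step 2: An ideal linear system.** Use a coordinate $y$ of level zero and coordinates $x_{S,j}$ of level $j$, for $S\in\mathcal S$ and $1\le j\le M$. Call $x_{S,j}$ *odd* if $j\in S$. All other coordinates are *even*. A step performs the simultaneous updates
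$$x_{S,M}\leftarrow1,\qquad x_{S,j}\leftarrow x_{S,j+1}\ \ (j<M),\qquad y\leftarrow\lambda y+\sum_Sc_Sx_{S,1}.$$
If $b_t=0$, the odd coordinates are erased after step $t$.

Start with $x=0$ and $y=y_0\in\{0,1\}$. Induction gives
$$x_{S,j}(t)=\prod_{s\in S,\ s\ge j}b_{t+j-s},\qquad y(n)=\lambda^ny_0+\sum_{t=1}^n\lambda^{n-t}P_t. \tag{7}$$

Write the step as $\xi\leftarrow B\xi+g$, where $B=\lambda e_ye_y^\top+C$ and $C$ lowers the level by one. Choose a polynomially bounded integer $K\ge\max\{M,\|C\|,\|g\|\}$.

Under the homogeneous dynamics, the $x$-part of a vector does not grow and vanishes after $M$ steps. In each of those steps it adds at most $K$ times its norm to $y$. Any product of $j$ homogeneous steps and erasures therefore has norm at most $3K^2\lambda^{(j-M)_+}$. These bounds sum to at most $\Gamma=6K^2T$. In particular, $\|\xi(t)\|\le2\Gamma K$.

**Step 3: Realization by convex quadratics.** Put $\theta=1/(10^5K^6T^2)$. Let $D$ be diagonal with entry $\theta^{-j}$ at level $j$. Let $J$ be diagonal with entry $-1$ on odd coordinates and $+1$ on even ones. Define
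$$G_1=\lambda e_ye_y^\top+\theta(C+C^\top+2KI),\qquad G_2=JG_1J,$$
$$F_{1,2}(w)=\tfrac12w^\top(I-G_{1,2})w\mp\langle Dg,w\rangle .$$
All coefficients have polynomial bit length. Moreover,
$$0\preceq G_i-\lambda e_ye_y^\top\preceq4\theta KI,\qquad 4\theta K\le\min\{1/(2T),\sqrt\theta\}. \tag{8}$$
The losses are therefore $1$-smooth and $1/(2T)$-strongly convex, with $W^*=\{0\}$ and $F^*=0$.

Since $Jg=-g$, a run from $y_0e_y$ keeps $w_2=Jw_1$. Averaging then erases exactly the odd coordinates. In the coordinates $\tilde\xi=D^{-1}w_1$, a local step is
$$\tilde\xi\leftarrow(B+E)\tilde\xi+g,\qquad E=\theta^2C^\top+2\theta KI,\qquad\|E\|\le3\theta K.$$
The largest deviation $\Delta=\max_t\|\tilde\xi(t)-\xi(t)\|$ in any finite run satisfies $\Delta\le\Gamma\|E\|(2\Gamma K+\Delta)$. Since $\Gamma\|E\|\le1/2$,
$$\Delta\le432\,\theta K^6T^2<0.01. \tag{9}$$

**Step 4: Satisfiable formulas.** Use the following schedule.

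1. Run one interval of length $6T$.
2. For each variable of a satisfying assignment, in order, run one interval of length two if it is true, and two intervals of length one otherwise.
3. Run $2M+4$ intervals of length one.

Its duration is at most $6T+4M+4Mr\le Z$, and every $P_t$ is zero.

From the origin, (7) and (9) give $|y|\le0.01$ throughout. By (8), changing to any other admissible start changes each model by at most $(1-1/(2T))^{6T}<0.05$ after the first interval. Hence $|y|\le0.06$ in the last phase.

At the beginning of that phase, the $x$-part of the actual model has norm at most $\theta^{-M-1}$. Each subsequent interval applies $(G_1+G_2)/2$. By (8), it satisfies $\|x^+\|\le\sqrt\theta(\|x\|+1)$. At the end, $\|x\|\le2\sqrt\theta$, so
$$\|\bar w\|<\tfrac18,\qquad F(\bar w)\le\tfrac12\big(y^2/T+\|x\|^2\big)\le\frac1{500T}.$$

**Step 5: Unsatisfiable formulas.** Take $w(0)=e_y$, and suppose a schedule with $n$ steps ends with $\|\bar w\|\le1/2$. Since $D\succeq I$, (9) shows that every even coordinate of $\xi(n)$ is at most $0.51$. The coordinates belonging to $S=\{M\}$ then force $b_{n-M+1}=\dots=b_n=0$.

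Suppose two consecutive bits equal one, and let $t_0$ be the last index with $b_{t_0-2}=b_{t_0-1}=1$. Then $b_{t_0}=0$ and $t_1:=t_0+2m\le n$. Since the formula is unsatisfiable, $P_{t_1}\ge1$. If there is no such pair, put $t_1=0$.

In both cases, (7) gives $\lambda^{n-t_1}\le0.51$, so $n-t_1\ge0.49T$. After $t_1$, no two consecutive bits equal one. The schedule therefore contains at least $0.245T-1>T/5$ synchronizations and lasts longer than $rT/5=rZ/35$.

Consequently, every schedule of duration at most $rZ/35$ ends with $\|\bar w\|>1/2$. By strong convexity, it also has $F(\bar w)>1/(16T)$, which is more than $30$ times the bound in Step 4. ∎

### D. PROOF OF THEOREM 3

**Step 1: A classical hard function.** Put
$$n=\left\lfloor\frac1{6\sqrt\varepsilon}\right\rfloor,\qquad \ell=\frac1{8n^{3/2}},\qquad\delta=\frac\ell{16},\qquad n'=n+\left\lceil\frac{2n^2}{\delta^2\varepsilon}\right\rceil .$$
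Choose uniformly random orthonormal vectors $a_1,\dots,a_n\in\mathbb R^{n'}$. With $c_k=(1-k/(4n))/\sqrt n$, define
$$G(y)=\ell\max\Big\{0,\ \|y\|-1,\ \max_k\big(c_k-\langle a_k,y\rangle\big)\Big\},\qquad h(y)=\min_{y'}\Big\{G(y')+\tfrac12\|y'-y\|^2\Big\}.$$
The function $h$ is convex, nonnegative and $1$-smooth, and has the same zeros as $G$. Since $G$ is $\ell$-Lipschitz, the minimizing $y'$ lies within $\ell$ of $y$, and $h\ge G-\ell^2/2$. The unit vector $y^*=n^{-1/2}\sum_ka_k$ is a zero of $h$.

**Step 2: The instance.** Put $m=\lceil2\log_2(1/\varepsilon)\rceil$. Independently choose a uniformly random nonempty set $\mathcal K\subseteq\{1,\dots,m\}$, and let
$$z=\sum_{j\in\mathcal K}(e_1+\dots+e_j)\in\mathbb Z^m\setminus\{0\}.$$
Different sets give different vectors $z$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Let $\psi(s)=\max_{0\le t\le1}(ts-t^2/2)$.

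A model is $w=(x,y)$, with $x=(v,u)\in\mathbb R\times\mathbb R^m$. For $\nu\in(0,1]$, define
$$\Psi(x)=\sum_{j=1}^m\chi(|v|-j)\,u_j\chi(u_j),\qquad \rho(u)=6\chi(\|u/\nu-z\|)-5,$$
$$p(y)=\psi(\|y-y^*\|),\qquad q(y)=\psi(\|y\|-4),\qquad \Omega(u,y)=q+\psi(p-q+\rho).$$
The functions $p$ and $q$ are convex, $1$-Lipschitz and $1$-smooth, and $p-q\le5$. Hence
$$\Omega=q\ \text{ and }\ \nabla\Omega=\nabla q\qquad\text{whenever }\|u/\nu-z\|\ge1/2. \tag{10}$$

The summands of $\Psi$ have disjoint supports in $v$, apart from their endpoints. There is thus an absolute constant $C_0\ge1$ with
$$\|\nabla^2\Psi\|\le C_0,\qquad\|\nabla\rho\|\le C_0/\nu,\qquad\|\nabla^2\rho\|\le C_0/\nu^2.$$
The chain rule shows that $\nabla\Omega$ is $13C_0^2/\nu^2$-Lipschitz. Also,
$$\Omega=\max_{0\le t\le1}\{t(p+\rho)+(1-t)q-t^2/2\},$$
so $\Omega+\frac{C_0}{2\nu^2}\|u\|^2$ is a maximum of convex functions.

Set $\mu=1/(8m^4)$, $\nu=\mu/(4C_0)$ and $\omega=\mu\nu^2/(13C_0^2)$. The losses are
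$$F(w)=\frac\mu2\|x\|^2-\nu\Psi(x)+\omega\Omega(u,y)+\frac12h(y),\qquad F_{1,2}=F\mp v .$$
The preceding bounds show that $F$ is $1$-smooth and that $F-\frac\mu4\|x\|^2$ is convex. Furthermore, $\nabla_xF(0,y)=0$ for every $y$. It follows that
$$F(x,y)\ge F(0,y)\ge h(y)/2,\qquad F^*=0,\qquad W^*=\{(0,y):G(y)=0\}. \tag{11}$$
All solutions lie in the unit ball. The origin is admissible, and every admissible start has $\|x\|\le1$ and $\|y-y^*\|\le3$.

**Step 3: The short schedule.** While $\|y-y^*\|\le3$, we have $q=0$ and $\nabla q=0$. Each server's update then has the form
$$y^+-y^*=(1-\kappa)(y-y^*)-\tfrac12\nabla h(y),\qquad0\le\kappa\le\omega .$$
A gradient step on $h$ of size $1/(2(1-\kappa))\le1$ is nonexpansive and fixes $y^*$. Therefore
$$\|y^+-y^*\|\le(1-\kappa)\|y-y^*\|. \tag{12}$$
If $\|u-\nu z\|\le\nu/4$, then $\rho=1$ and $\kappa\ge\omega/3$. Averaging does not increase the larger of the two servers' distances to $y^*$.

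One *cycle* consists of three phases.

1. Run $\lceil(2/\mu)\ln(8/\nu)\rceil$ intervals of length one.
2. For each $j\in\mathcal K$, run one interval of length $j+1$.
3. Run one more interval of length one.

Suppose the cycle begins at consensus with $\|x\|\le1$. Phase 1 is gradient descent on $F$. For each $y$, the function $F(\cdot,y)$ is $\mu/2$-strongly convex with minimizer zero. Each step thus contracts $\|x\|$ by $1-\mu/2$, and the phase ends with $\|x\|\le\nu/8$.

Phases 2 and 3 contain at most $m^2$ steps. Compare them with the following ideal motion from $x=0$. Before step $t=0,1,\dots$ of an interval, the two servers have $v=\pm t$. A step with $t\ge1$ adds $\nu e_t$ to $u$. A synchronization resets $v$ to zero. The ideal $u$ has norm at most $\nu m^{3/2}$ and equals $\nu z$ after Phase 2.

We claim that the deviations from this motion stay at most $1/4$ in $v$ and $\nu/4$ in $u$. Under these bounds, $|u_j|\le\nu(m+1)\le1/4$. Hence $\nabla\Psi$ equals $e_t$ in the $u$-coordinates for $t\ge1$, is zero for $t=0$, and has no $v$-component.

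One step therefore adds at most $\mu(m+1)$ to the deviation in $v$. It adds at most
$$\mu\|u\|+\omega C_0/\nu\le\mu\nu(m^{3/2}+2)\le\mu\nu m^2$$
to the deviation in $u$. Averaging increases neither maximum deviation. The totals are at most $\nu/8+\mu m^2(m+1)\le1/4$ and $\nu/8+\mu\nu m^4=\nu/4$. This proves the claim by induction.

The step in Phase 3 thus has $\kappa\ge\omega/3$, and the cycle ends with $\|x\|\le1$. By (12), $\lceil(3/\omega)\ln(6/\varepsilon)\rceil$ cycles give $\|y-y^*\|\le\varepsilon/2$. A further $\lceil(2/\mu)\ln(2/\varepsilon)\rceil$ intervals of length one give $\|x\|\le\varepsilon/2$.

The final distance is at most $\varepsilon$, and the excess loss is at most $\varepsilon^2/2$. Each cycle has $O(m^4\log m)$ operations, and $1/\omega=O(m^{12})$. This proves (a).

**Step 4: The query lower bound.** Consider an algorithm with $Q\le\varepsilon^{-1/2}/30\le n/4$ queries. Define a *reference run* in which query $i$ is answered with $\Omega$ replaced by $q$, and with only $a_1,\dots,a_i$ retained in $G$. Treat the output as query $Q+1$.

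Query $(v_i,u_i,y_i)$ in this run depends only on the algorithm's randomness and on $a_1,\dots,a_{i-1}$. Consider the event
$$\|u_i/\nu-z\|\ge\tfrac12\quad(i\le Q),\qquad|\langle a_k,y_i\rangle|\le\delta\|y_i\|\quad(i\le Q+1,\ k\ge i). \tag{13}$$

The open balls of radius $1/2$ about the possible vectors $z$ are disjoint. The first condition therefore fails with probability at most $Q/(2^m-1)\le\varepsilon/2$.

Given $a_1,\dots,a_{i-1}$, each later $a_k$ is uniform on the unit sphere of a subspace of dimension at least $n'-n$. By Markov's inequality and a union bound, the second condition fails with probability at most $n^2/(\delta^2(n'-n))\le\varepsilon/2$.

On the event (13), the reference answers are the true answers. For $\Omega$, this follows from (10). For $h$, consider any $k>i$ and any point within $\ell$ of $y_i$.

- If $\|y_i\|\le4$, the $i$th affine term in the maximum defining $G$ exceeds the $k$th by at least $2\ell-8\delta-\sqrt2\,\ell>0$.
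- If $\|y_i\|>4$, the norm term exceeds the $k$th affine term, because $\|y_i\|-\ell-1>1+\delta\|y_i\|+\ell$.

The full and truncated functions thus agree on a ball containing both proximal points. Their envelopes have the same value and gradient at $y_i$. By induction, the real run equals the reference run.

Let $y$ be the $y$-part of the output. If $\|y\|>4$, its distance to $W^*$ exceeds $3$, and $G(y)\ge3\ell$. Otherwise, at least $3n/4$ indices satisfy
$$c_k-\langle a_k,y\rangle\ge\frac3{4\sqrt n}-4\delta\ge\frac{0.7}{\sqrt n}.$$
The distance to $W^*$ is then at least $0.7\sqrt{3/4}>1/2$.

In both cases, $h(y)\ge G(y)-\ell^2/2\ge\ell/(2\sqrt n)$. By (11), the excess loss is at least $1/(32n^2)>\varepsilon$. This proves (b).

**Step 5: Fixed intervals.** Let $Q=\lfloor\varepsilon^{-1/2}/30\rfloor$. A fixed interval, run from the origin and stopped after at most $Q/2$ local steps, is an algorithm with at most $Q$ queries. There are at most $Q^2$ distinct such runs. Since $Q^2\varepsilon<1$, some instance satisfies the conclusion of (b) for all of them simultaneously. This proves (c). ∎

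## REFERENCES

[1] Q. Chen, W. Yu, X. Lyu, Z. Jia, G. Nan, and Q. Cui, "Topology-driven synchronization interval optimization for latency-constrained geo-decentralized federated learning," *IEEE Open J. Commun. Soc.*, 2024.

[2] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, 2019.

[3] J. Wang and G. Joshi, "Adaptive communication strategies to achieve the best error-runtime trade-off in local-update SGD," in *Proc. MLSys*, 2019.

[4] K. Xiao, Q. Wang, and C. Anagnostopoulos, "Local epochs as optimal stopping: Theory and evidence in federated learning," arXiv:2610.21832, 2026.

[5] E. Temesgen et al., "Learning to sync at the edge: Client-side adaptive synchronization for federated learning," arXiv:2610.14268, 2026.

[6] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," in *Proc. NeurIPS*, 2020.

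[7] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[8] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[9] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," in *Proc. AISTATS*, 2021.

[10] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[11] Y. Liao, Y. Xu, H. Xu, L. Wang, and C. Qian, "Adaptive configuration for heterogeneous participants in decentralized federated learning," in *Proc. IEEE INFOCOM*, 2023.

[12] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

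[13] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, no. 3, 2016.

[14] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 2015.

[15] A. Anshu, I. Arad, and T. Vidick, "Simple proof of the detectability lemma and spectral gap amplification," *Phys. Rev. B*, vol. 93, 2016.

[16] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Syst.*, vol. 10, 1997.

[17] Z. Wu and Q. He, "Optimal switching sequence for switched linear systems," *SIAM J. Control Optim.*, vol. 58, 2020.

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

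[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[21] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, 1983.
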